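# EchoLoss: An optimal loss-driven stepsize and the golden-ratio price of an unknown loss floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss-driven rule chooses the stepsizes of SGD from the observed training losses alone. We determine how well such a rule can compete, in noisy linear regression of any dimension, with the best schedule tuned to the problem at hand. Let $\mathrm{OPT}$ be the excess risk of that schedule, and ignore logarithmic factors in the risk and in the number $T$ of steps. A rule that knows the minimum value of the loss can reach $\mathrm{OPT}+T^{-1/2}$. Without that value, the guarantee $\mathrm{OPT}^{\alpha}+T^{-\beta}$ is attainable **if and only if**
$$\alpha\le\frac{\sqrt5-1}{2}\qquad\text{and}\qquad\beta\le\frac1{2+2\alpha}.$$
A new method, EchoLoss, attains these bounds in a single run. The lower bounds also hold for rules that see gradient norms and know the data covariance.

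## 1 Introduction

The learning rate of stochastic gradient descent (SGD) is usually adjusted by watching the training loss. Wu, Xie, Du and Ward [1] turned this habit into an algorithm. Their AdaLoss takes the stepsize $\eta/b_{t+1}$, where
$$b_{t+1}^2=b_t^2+\alpha_0|f_t-c|.$$
Here $f_t$ is the loss on the current sample and $c$ is a guess at the smallest achievable loss. We call that smallest value the *floor* $f^*$. They proved that AdaLoss converges from any initial stepsize on regression problems that can be fitted exactly.

The purpose of such a method is to deliver the result of tuning without the tuning, and convergence alone does not establish this. In noisy high-dimensional problems a stepsize that is too large does lasting harm. It writes noise into directions of low curvature, and the remaining samples cannot remove it. We therefore ask:

> *How close to the best tuned schedule can a stepsize rule come by watching the loss?*

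AdaLoss, like the Polyak stepsize, asks its user for the floor, which is rarely known when labels are noisy. This raises a second question:

> *What does it cost not to know the floor?*

**Contributions.** We answer both questions for least squares, with matching upper and lower exponents.

First, a rule given a guess $c$ can match the best schedule for each individual problem, up to logarithms and an additive error $|c-f^*|+T^{-1/2}$. Neither error term can be improved by a power (Theorem 3.2).

Second, without the floor the best guarantee is a power of the tuned risk. The optimal power is the reciprocal of the golden ratio (Theorem 3.1). For example, a tuned risk of $T^{-0.3}$ turns into a guarantee of about $T^{-0.185}$. The lower bound covers AdaLoss, AdaGrad-Norm, Polyak steps, line searches on the sampled loss, and schedulers that react to plateaus (Section 4).

Third, the floor is unnecessary for power-law problems. There the loss alone gives the tuned rate down to $T^{-1/2}$, with both power-law exponents unknown (Theorem 5.1).

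**Related Work.** Three lines of work are closest to ours.

*Adaptive stepsizes.* AdaGrad-Norm [2], stochastic Polyak steps [3] and parameter-free methods [4] are analyzed against worst-case bounds over a class of problems. The known lower bounds on the price of adaptivity [5] use the same standard. In that setting, a search with restarts can replace knowledge of $f^*$ at logarithmic cost [6]. Feedback was recently shown to improve the worst-case exponent of deterministic gradient descent [7]. Our benchmark is instead the actual risk of the best schedule on the given problem. We know of no earlier sharp comparison of this kind for loss-driven rules.

*Schedules for least squares.* Geometric decay is analyzed in [8, 9], and our bias and variance terms have the form found in [9]. The description of SGD by a convolution equation comes from [10]. It is extended to particular adaptive rules in [11]. Recent optimal and horizon-free schedules for power laws [12, 13] are tuned using the exponents. Sampling in proportion to the loss appears in [14], and [15] removes the dependence of the noise on the loss by a time change.

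*Early stopping.* Our test for a known floor is a relative of the discrepancy principle, for which square-root barriers are known [16, 17]. The need to know the noise level recalls Bakushinskii's theorem [18]. Moment matching was used to hide the noise level in [19], and the condition in Theorem 5.1 is a self-similarity condition in the spirit of [20]. The golden-ratio law and the echo measurement that attains it appear to be new.

**Notation.** Throughout, $L=\ln T$. We write $A\lesssim B$ if $A\le L^CB$ for a constant $C$ and all large $T$. Constants, thresholds for "large" and $o(1)$ terms may depend on the fixed parameters of a statement. They never depend on the dimension, the problem or the rule.

## 2 EchoLoss Stepsize

A *problem* is a distribution of pairs $(x,y)$, with $x$ in a Euclidean or separable Hilbert space. Put
$$F(w)=\tfrac12\mathbb E(\langle w,x\rangle-y)^2,\qquad f^*=\inf F,\qquad R(w)=F(w)-f^*.$$
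SGD starts at $w_0=0$ and uses a fresh sample at each step:
$$r_t=\langle w_t,x_t\rangle-y_t,\qquad f_t=\tfrac12r_t^2,\qquad w_{t+1}=w_t-\eta_tr_tx_t.$$
We work in an eigenbasis of $H=\mathbb E[xx^\top]$, with eigenvalues $\lambda_j>0$. Let $w_j^*=\mathbb E[yx_j]/\lambda_j$ and $\theta_j=\lambda_j(w_j^*)^2$. Then $R(w)=\frac12\sum_j\lambda_j(w_j-w_j^*)^2$, and $w^*$ may have infinite norm. Gradient flow on $F$ follows $w(s)=(I-e^{-sH})w^*$.

**Assumption 2.1.** For a fixed constant $\kappa\ge10$:

- **(a)** $\mathbb E\|x\|^2\le1$ and $\mathbb Ey^2\le1$.
- **(b)** Given $x$, the label $y$ has a density bounded by $\kappa$.
- **(c)** The variables $Z=\|x\|$ and $Z=\langle w(s),x\rangle-y$, for $s\ge0$, satisfy $\mathbb P(|Z|>u)\le2e^{-u^2/\kappa^2}$.

All problems below satisfy this assumption. Part (b) says that the labels are noisy. Part (c) holds for Gaussian problems, and for bounded kernels when the labels and the gradient-flow predictions are bounded. The model may be misspecified, and no decay of the spectrum is assumed.

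**Definition 2.1.** A *loss-driven rule* chooses $\eta_t\in\mathbb R$ from $T$, the losses $f_0,\dots,f_t$ and a private random seed. The benchmark is
$$\mathrm{OPT}(T')=\inf\{\mathbb ER(w_{T'}):\ \eta_0,\dots,\eta_{T'-1}\in[-1,1]\text{ deterministic}\},$$
where the schedule may depend on the problem. A bound $\Psi$ involving $\mathrm{OPT}$ is *attainable* if there are a rule and a constant $p$ such that, for all large $T$ and every problem,
$$\mathbb P\big(R(w_T)\le L^p\Psi\big)\ge0.9,\qquad\text{where }\mathrm{OPT}=\mathrm{OPT}(\lfloor T/L^p\rfloor).$$

The cap in the benchmark is the natural scale, since stepsize $1$ fits a unit-norm sample exactly. EchoLoss has three ingredients.

**Controlled noise.** A *step with mean $\mu$ and temperature $q$* sets $\bar f=\max(f_t,q^2)$ and takes
$$\eta_t=\begin{cases}q/\bar f&\text{with probability }\min(1,\mu\bar f/q),\\0&\text{otherwise.}\end{cases}\tag{1}$$
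Apart from the two truncations, $\eta_t$ has mean $\mu$ and $\eta_t^2r_t^2$ has mean $2q\mu$, whatever the sample. Measure time $s$ by the sum of the means so far. For a temperature profile $q(s)$, the loss will follow $f^*+B(s)+V(s)$, with bias and variance
$$B(s)=\tfrac12\sum_j\theta_je^{-2\lambda_js},\qquad V(s)=\int_0^sq(s-u)K(u)\,du,\qquad K(u)=\sum_j\lambda_j^2e^{-2\lambda_ju}.\tag{2}$$

**Cycles.** A *cycle of length $\ell$* covers a time interval of length $\ell$. The *lag* $u$ is the time left in the cycle, and the base temperature at lag $u$ is $L^{15}(1+u)/T$. With $n=\lfloor T/L^4\rfloor$, cut the interval at the lags $(1+\ell)^{1-i/n}-1$ for $0\le i\le n$. Each piece is one step (1), whose mean is the length of the piece and whose temperature is the average temperature on it.

The end $s$ of a cycle is a *checkpoint*. There the rule takes $n$ steps of size zero and records their average loss $\hat F(s)$.

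**The echo.** We need to separate $B$ from $V$, even when the change in $B$ is polynomially smaller than $V$. After many identical cycles, the next checkpoint loss can be predicted accurately. The rule then adds its entire earlier temperature history to one cycle. By (2), the excess over the prediction is the variance that this history caused.

Let $M=\lceil L\rceil$, $J=2M^2$ and $\tau_k=(J+1)^k$. The prediction uses the weights
$$\pi_i=\prod_{1\le l\le M,\ l\ne i}\frac{l^2}{l^2-i^2},\qquad1\le i\le M.$$

> **Algorithm 1: EchoLoss**
>
> **Input:** the horizon $T$ and one of the tests below.
>
> 1. Run one cycle of length $1$ (epoch $0$).
> 2. For $k=0,1,\dots$, while $\tau_{k+1}\le T/L^{150}$:
>    - Run $J$ cycles of length $\tau_k$ (epoch $k+1$). In the last one, add $q(\tau_k-u)$ to the temperature at lag $u$.
>    - Set $\hat V_k=\hat F(\tau_{k+1})-\sum_{i=1}^M\pi_i\hat F(\tau_{k+1}-i^2\tau_k)$ and $\hat B_k=\hat F(\tau_k)-\hat V_k$.
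>    - If $k\ge1$, set $\hat\Delta_k=\hat B_{k-1}-\hat B_k$, and leave the loop if the test holds.
> 3. Use stepsize zero for all remaining steps.
>
> **Test (G), unknown floor:** $\hat V_k\ge T^{-1/(2+2\alpha)}$ and $\hat\Delta_k\le(\tau_k/T)\hat V_k^{\alpha}$.
>
> **Test (F), guessed floor:** $\hat B_k-c\le\hat V_k$.
>
> **Test (P), power laws:** $\hat\Delta_k\le\hat V_k$.

All stepsizes are nonnegative, and the iterate is never reset.

## 3 EchoLoss in Linear Regression

**Theorem 3.1 (Unknown Floor).** *Let $\alpha,\beta>0$. The bound $\mathrm{OPT}^\alpha+T^{-\beta}$ is attainable if and only if*
$$\alpha\le\frac{\sqrt5-1}2\qquad\text{and}\qquad\beta\le\frac1{2+2\alpha}.$$
*In that range, EchoLoss with test (G) attains it with probability $1-o(1)$.*

At the largest $\alpha$ the bound reads $(\mathrm{OPT}+T^{-1/2})^{1/\varphi}$, where $\varphi$ is the golden ratio.

**Theorem 3.2 (Guessed Floor).** *Given any number $c$, EchoLoss with test (F) attains*
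$$\mathrm{OPT}+|c-f^*|+T^{-1/2}$$
*with probability $1-o(1)$. No rule attains this bound with the second or the third term raised to a power greater than one.*

The golden ratio comes from balancing two errors. At time $s$, the variance satisfies $V\lesssim s/T$. If the bias has just dropped by $\Delta$, convexity limits any further gain to about $\Delta T/s$. Test (G) stops when this is below $V^\alpha$.

- If it stops too early, then $V\lesssim\mathrm{OPT}$, and it forgoes at most about $\mathrm{OPT}^\alpha$.
- If it runs too long, then $\mathrm{OPT}\gtrsim\Delta\gtrsim V^{1+\alpha}$, and it pays at most about $\mathrm{OPT}^{1/(1+\alpha)}$.

These costs agree when $\alpha(1+\alpha)=1$. Two lemmas underlie the proof. Define
$$N(s)=\sum_j\min(1,\lambda_js)^2,\qquad\gamma_k=\frac{\tau_k}T,\qquad v_k=\frac{N(\tau_k)}T,\qquad\omega=\min_{0\le s\le T/L^{153}}\Big(B(s)+\frac{N(s)}T\Big).$$

**Lemma 3.1 (The Loss Curve).** *Run Algorithm 1 without a test. With probability $1-o(1)$, at every checkpoint $s$ of every epoch $k$, both the excess risk of the iterate and $\hat F(s)-f^*$ are within $L^{33}(\gamma_kv_k+T^{-1/2})$ of $B(s)+V(s)$.*

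**Lemma 3.2 (Risk of Any Schedule).** *For any real deterministic schedule of length $T'$, put $s=(T'\sum_t\eta_t^2)^{1/2}$. Then*
$$\mathbb ER(w_{T'})\ge\frac18\sum_{\lambda_js\le1/2}\theta_j+\frac{N(s)}{96\kappa^2T'}.$$
*Consequently $\omega\lesssim\mathrm{OPT}(\lfloor T/L^{154}\rfloor)$.*

The lemmas and the upper bounds are proved in Appendix A.

## 4 Lower Bounds for Loss-Driven Stepsizes

We construct two problems whose loss curves agree until it is too late. In problem $\mathsf B$, a large signal lies in a direction of very low curvature, so long training is needed. In problem $\mathsf A$, small decoy signals imitate its effect on the loss, and long training only adds noise.

**Theorem 4.1 (Indistinguishable Problems).** *Fix $p\ge0$ and $0<b<a<1$, and evaluate $\mathrm{OPT}$ at $\lfloor T/L^p\rfloor$. For large $T$ there are Gaussian problems $\mathsf A$ and $\mathsf B$ with the same $H$ such that*
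$$\mathrm{OPT}_{\mathsf A}\lesssim T^{-a-b},\qquad\mathrm{OPT}_{\mathsf B}\lesssim T^{-a},\qquad|f^*_{\mathsf A}-f^*_{\mathsf B}|\le T^{-b},$$
*and every loss-driven rule satisfies*
$$\mathbb P_{\mathsf A}\big(R(w_T)\ge T^{-a}/L^7\big)+\mathbb P_{\mathsf B}\big(R(w_T)\ge T^{-b}/9\big)\ge1-o(1).\tag{3}$$
*If $a+b>1/2$, then $\mathrm{OPT}_{\mathsf A}=0$. If $b>1/2$, the floors are also equal.*

The proof is in Appendix B. The theorem gives all the impossibility claims of Section 3. In each case below, the claimed guarantee would make both probabilities in (3) at most $0.1$.

- If $\alpha>1/\varphi$, take $a<\min(\beta,1)$ and $1/\varphi<b/a<\min(\alpha,1)$. Then $\alpha a>b$ and $\alpha(a+b)>a$.
- If $\alpha\le1/\varphi$ and $\beta>1/(2+2\alpha)$, take $1/(2+2\alpha)<a<\min(\beta,1/2)$ and $1/2-a<b<\alpha a$.
- To exclude a higher power of $|c-f^*|$, take $b<a<1/2$ and $c=f^*_{\mathsf A}$.
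- To exclude $T^{-\beta}$ with $\beta>1/2$ in Theorem 3.2, take $1/2<b<a<\min(\beta,1)$, with $c$ the common floor.

**Corollary 4.1 (Gradient Norms Do Not Help).** *These impossibility claims remain true for rules that also observe $\|x_t\|$.*

Such a rule knows the stochastic gradient norm. It also knows the sampled loss along the whole line through $w_t$ in the gradient direction.

## 5 Apply EchoLoss to Scaling Laws

Problem $\mathsf B$ has a long plateau in its bias curve. When plateaus are excluded, the floor is not needed.

**Theorem 5.1 (No Plateaus).** *Fix $\rho>0$, and suppose $B(2s)\le(1-\rho)B(s)$ for all $s\ge1$. With probability $1-o(1)$, EchoLoss with test (P) satisfies*
$$R(w_T)\lesssim\omega+T^{-1/2}\lesssim\mathrm{OPT}(\lfloor T/L^{154}\rfloor)+T^{-1/2}.$$

Suppose $\lambda_j\asymp j^{-\nu}$ and $\theta_j\asymp j^{-1-\nu\xi}$, with $\nu>1$ and $\xi>0$. For $s\ge1$, both $B(s)$ and $B(s)-B(2s)$ have order $s^{-\xi}$, and $N(s)\asymp s^{1/\nu}$. The theorem then gives
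$$R(w_T)\lesssim T^{-\min\{\xi,\ \nu\xi/(1+\nu\xi),\ 1/2\}}.$$
The first two exponents are those of the tuned schedules in [12]. EchoLoss uses neither $\nu$, nor $\xi$, nor the noise level.

## Broader Impact

The parameter $c$ of AdaLoss carries information that no processing of the loss curve can supply in time. This conclusion concerns the last iterate of a single run with a known horizon. If the user may restore saved weights, the proof of Lemma 3.1 shows that the checkpoint with the smallest $\hat F$ attains $\mathrm{OPT}+T^{-1/2}$.

The results assume noisy labels and a linear or kernel model. We have not optimized the large powers of $L$, and we make no claim about the practical performance of Algorithm 1.

# Appendix

- Appendix A: proofs of the upper bounds
- Appendix B: proofs of the lower bounds
- Appendix C: technical lemmas

Throughout, $T$ is large.

## A Upper Bounds

### A.1 The schedule

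Write $B_k=B(\tau_k)$, $V_k=V(\tau_k)$ and $\Delta_k=B_{k-1}-B_k$. Since $\sum_j\lambda_j\le1$, we have $N(s)\le s$. Hence
$$v_k\le\gamma_k\le L^{-150},\qquad v_k\le v_{k+1}\le(J+1)^2v_k.\tag{4}$$
There are at most $L$ epochs and $L^3$ cycles, so the algorithm fits in $T$ steps.

By induction, the temperature in epoch $k$ is at most $k+1$ times the base temperature. Indeed, the point $\tau_k-u$ used by the echo has lag at most $u$ in its own cycle. So the temperature at lag $u$, and the mean of a step ending at lag $u$, satisfy
$$\frac{L^{15}(1+u)}T\le q\le\frac{L^{16}(1+u)}T,\qquad\mu\le\delta(1+u),\qquad\delta:=\frac{3L^5}T.\tag{5}$$
The upper bounds remain true when $u$ is measured to any later checkpoint. Every step through epoch $k$ has $q\le2L^{16}\gamma_k\le1$, $\mu\le1/4$ and $q/\mu\ge L^9$.

For $\ell\ge1$, integration of each term of $K$ gives
$$N(\ell)/15\le\int_0^\ell(1+u)K(u)\,du\le2N(\ell).$$
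For the lower bound, restrict the $j$-th integral to $u\le\min(\ell,1/\lambda_j)$. Apply the upper bound to the whole history and the lower bound to the last cycle. This gives
$$V(s)\le2L^{16}v_k\quad\text{at checkpoints }s\le\tau_k,\qquad V_k\ge v_k.\tag{6}$$

### A.2 Proof of Lemma 3.1

Number only the steps of type (1). Put $\psi_i=\eta_ir_i$ and $e_i=w_i-w^*$, and let $\mathbb E_i$ denote expectation given the past. In the analysis we set $\psi_i=0$ whenever $\|x_i\|>L$. This changes the run with probability $o(1)$. By (1),
$$\psi_i^2\le2,\qquad\mathbb E_i[\psi_i^2\mid x_i,y_i]\le2q_i\mu_i.\tag{7}$$
In particular $\|w_i\|\le T^2$.

Call a sample *regular* for an iterate if $\|x\|\le L$ and its loss is at most $L^9$. On a regular sample,
$$\mathbb E_i[\psi_i\mid x_i,y_i]=\mu_ir_i,\qquad\mathbb E_i[\psi_i^2\mid x_i,y_i]=2q_i\mu_i\min(1,f_i/q_i^2).\tag{8}$$
Call an iterate *tame* if a fresh sample is irregular with probability at most $T^{-40}$. By Cauchy–Schwarz, irregular samples then contribute at most $T^{-10}$ to the means of $|r|\|x\|$, $\|x\|^2$, $f$ and $f^2$. So at a tame iterate,
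$$\|\mathbb E_i[\psi_ix_i]-\mu_iHe_i\|\le T^{-10},\qquad F(w_i)\le2L^9,\qquad\mathbb E_if_i^2\le2L^{18}.\tag{9}$$

**Step 1: all iterates are tame.** Fix $t$, and let $s=\sum_{i<t}\mu_i$. Put
$$\Pi_i=\prod_{i<l<t}(I-\mu_lH),\qquad\zeta_i=\psi_ix_i-\mathbb E_i[\psi_ix_i].$$
If the earlier iterates are tame, then by (9),
$$w_t=(I-\Pi_{-1})w^*-\sum_{i<t}\Pi_i\zeta_i+O(T^{-9}).$$
Lemma C.2 gives $|e^{-\lambda s}-\prod_l(1-\mu_l\lambda)|\le\lambda^2se^{-\lambda s}\le\sqrt\lambda$. Since $\sum_j\theta_j\le1$, the first term is within distance $1$ of $w(s)$.

For fixed $x$ with $\|x\|\le L$, the variables $\langle x,\Pi_i\zeta_i\rangle$ are martingale differences bounded by $3L^2$. By (7) and telescoping, their conditional variances sum to at most
$$2\sum_i\mu_i\langle x,\Pi_iH\Pi_ix\rangle\le2L^2.$$
By Lemma C.3, their sum exceeds $L^4$ in absolute value with probability at most $2e^{-L^2/3}$.

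Now use Assumption 2.1(c). The probability that the earlier iterates are tame and a fresh sample is irregular for $w_t$ is at most $e^{-L^2/C}$. By Markov's inequality, $w_t$ is the first untame iterate with probability at most $T^{40}e^{-L^2/C}$. The sum over $t$ is $o(1)$.

**Step 2: the risk at a checkpoint.** Let $w_t$ be the iterate at a checkpoint $s$ of epoch $k$. Put
$$G_i=H\prod_{i\le l<t}(I-2\mu_lH),\qquad Y_i=\tfrac12\langle e_i,G_ie_i\rangle,\qquad u_i=\sum_{i<l<t}\mu_l.$$
Then $Y_t=R(w_t)$ and $\|G_{i+1}\|\le1/(1+u_i)$. Also
$$Y_{i+1}-Y_i=-\langle\psi_ix_i-\mu_iHe_i,\ G_{i+1}e_i\rangle+\tfrac12\psi_i^2\langle x_i,G_{i+1}x_i\rangle.$$
Assumption 2.1(b) gives $\mathbb P_i(f_i<q_i^2\mid x_i)\le3\kappa q_i$. So at a tame iterate, (8) and (9) yield
$$\mathbb E_i[Y_{i+1}-Y_i]=(1+O(q_i))\,q_i\mu_i\operatorname{tr}(G_{i+1}H)+O(T^{-9}).\tag{10}$$
By (7) and (9), the conditional variance is at most
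$$Cq_i\mu_i\|G_{i+1}\|^2(1+R(w_i))\le CL^9q_i\mu_i/(1+u_i)^2.$$
By (5), these bounds sum to at most $CL^{26}/T$. Stop the martingale part at the first untame iterate. By Chebyshev's inequality, it exceeds $L^{16}T^{-1/2}$ in absolute value with probability $O(L^{-6})$.

**Step 3: passing to continuous time.** Lemma C.2 and (5) give, for $u\in[u_i,u_i+\mu_i]$ and $0<\lambda\le1$,
$$\Big|\prod_{i<l<t}(1-2\mu_l\lambda)-e^{-2\lambda u}\Big|\le\delta(1+u_i)(4\lambda^2u_i+2\lambda)e^{-2\lambda u_i}\le C\delta e^{-\lambda u}.$$
Multiply by $\lambda^2q(s-u)$, integrate in $u$, and sum over the eigenvalues. Since $q\le1$ and $\operatorname{tr}H\le1$,
$$\sum_iq_i\mu_i\operatorname{tr}(G_{i+1}H)=V(s)+O(\delta).$$
The same estimate for the full product gives $Y_0=B(s)+O(\delta)$. By (6), the $O(q_i)$ terms in (10) total at most $CL^{32}\gamma_kv_k+C\delta$.

**Step 4: measurement.** By (9), $\hat F(s)$ has conditional mean $F(w_t)$ and variance at most $2L^{18}/n$. Its error exceeds $L^{16}T^{-1/2}$ with probability $O(L^{-6})$. A union bound over at most $L^3$ checkpoints completes the proof. ∎

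### A.3 Accuracy of the echo

**Lemma A.1.** *On the event of Lemma 3.1, the estimates $\hat V_k$, $\hat B_k$ and $\hat\Delta_k$ are within*
$$\varepsilon_k=L^{41}(\gamma_kv_k+T^{-1/2})$$
*of $V_k$, $f^*+B_k$ and $\Delta_k$, respectively.*

*Proof.* First omit the echo from epoch $k+1$. By (2), each cycle updates the $j$-th component $z$ of $B+V$ by
$$z\mapsto p_jz+(1-p_j)z_j^\circ,\qquad p_j=e^{-2\lambda_j\tau_k}.$$
Here $0\le z_j^\circ\le\lambda_j/2$, because $q\le1$. After $h$ cycles, $f^*+B+V$ therefore equals a constant plus $\sum_jA_jp_j^h$, with $\sum_j|A_j|\le2$. By Lemma C.1, the weights $\pi_i$ predict its value at $h=J$ from its values at $h=J-i^2$ with error at most $2/T$.

The echo leaves the earlier values unchanged. It increases the value at $h=J$ by exactly
$$\int_0^{\tau_k}q(\tau_k-u)K(u)\,du=V_k.$$
Since $|\pi_i|\le2$, Lemma 3.1 and (4) give
$$|\hat V_k-V_k|\le(2M+1)L^{33}(\gamma_{k+1}v_{k+1}+T^{-1/2})+2/T\le CL^{40}(\gamma_kv_k+T^{-1/2}).$$
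The other two bounds follow by subtraction. ∎

### A.4 Proof of the upper bounds in Theorems 3.1, 3.2 and 5.1

Work on the event of Lemma 3.1. Let $s^*$ attain $\omega$, and note that $\omega\le B(0)\le1$. By monotonicity,
$$\tau_k\le s^*\ \Rightarrow\ v_k\le\omega,\qquad\tau_k\ge s^*\ \Rightarrow\ B_k\le\omega.\tag{11}$$
By (4), $\varepsilon_k\le v_k/4+\varepsilon_*$, where $\varepsilon_*=L^{41}T^{-1/2}$. For test (G), put $\beta=1/(2+2\alpha)$.

Let $m$ be the last epoch that is run. By Lemma 3.1 and (6),
$$R(w_T)\lesssim B_m+v_m+T^{-1/2}.$$

**The variance.** If $m\le2$, then $v_m\lesssim1/T$. Otherwise the test failed at $k=m-2$, and $v_m\lesssim v_k\lesssim v_{k-1}$. If $\tau_{k-1}\le s^*$, this gives $v_m\lesssim\omega$. If not, then $B_k,\Delta_k\le\omega$ by (11), and we use the failed test.

- *Test (F).* Here $v_k\le\omega+|c-f^*|+2\varepsilon_k$, so $v_k\lesssim\omega+|c-f^*|+T^{-1/2}$.
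- *Test (P).* Here $v_k\le\omega+2\varepsilon_k$, so $v_k\lesssim\omega+T^{-1/2}$.
- *Test (G).* We may assume $v_k\ge2T^{-\beta}\ge4\varepsilon_*$. Then $\hat V_k\ge v_k/2\ge T^{-\beta}$, so the second condition failed:
$$\gamma_k(v_k/2)^\alpha\le\omega+L^{41}\gamma_kv_k+\varepsilon_*.$$
Since $v_k^{1-\alpha}\le L^{-50}$, the middle term on the right is at most half of the left side. As $\gamma_k\ge v_k$, we get $v_k^{1+\alpha}\lesssim\omega+T^{-1/2}$. Because $\alpha(1+\alpha)\le1$, it follows that $v_k\lesssim\omega^\alpha+T^{-\beta}$.

**The bias.** If $\tau_m\ge s^*$, then $B_m\le\omega$. Otherwise the loop ended through its test, since the last possible epoch ends after time $T/L^{153}$. So the test held at $k=m-1$. We have $B_m\le B_k$ and $v_k\le\omega$. Hence $\hat V_k,\varepsilon_k\lesssim\omega+T^{-1/2}$.

- *Test (F).* Here $B_k\le\hat V_k+|c-f^*|+\varepsilon_k$.
- *Test (P).* Here $\rho B_{k-1}\le\Delta_k\le\hat V_k+\varepsilon_k$.
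- *Test (G).* Since $\hat V_k\ge T^{-\beta}\ge2\varepsilon_*$, we have $\hat V_k\lesssim v_k$. Thus $T^{-1/2}\le\hat V_k^{1+\alpha}\lesssim\gamma_kv_k^\alpha$, and
$$\Delta_k\le\gamma_k\hat V_k^\alpha+\varepsilon_k\lesssim\gamma_kv_k^\alpha.$$
Convexity of $B$ now gives
$$B_k\le B(s^*)+\frac{s^*\Delta_k}{\tau_k-\tau_{k-1}}\le\omega+\frac{2\Delta_k}{\gamma_k}\lesssim\omega^\alpha.$$

This proves the three bounds with $\omega$ in place of $\mathrm{OPT}$. Lemma 3.2 completes the proof. ∎

### A.5 Proof of Lemma 3.2

A density bounded by $\kappa$ has variance at least $\sigma_0^2=1/(12\kappa^2)$. Fix a coordinate $j$, and put $P_t=\prod_{t\le l<T'}(1-\eta_l\lambda_j)$. The gradient noise in this coordinate is a martingale difference with conditional variance at least $\sigma_0^2\lambda_j$. Therefore
$$\lambda_j\mathbb E(w_{T',j}-w_j^*)^2\ge\theta_jP_0^2+\sigma_0^2\sum_t(\eta_t\lambda_jP_{t+1})^2.$$

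If every $P_t\ge1/2$, the last sum is at least $\lambda_j^2s^2/(4T')$. Otherwise it is at least $1/(4T')$ by Cauchy–Schwarz, because $\eta_t\lambda_jP_{t+1}=P_{t+1}-P_t$ and $P_{T'}=1$. Also, if $\lambda_js\le1/2$, then $P_0\ge1-\lambda_j\sum_t|\eta_t|\ge1/2$. Summing over $j$ proves the first claim.

Now let $T'=\lfloor T/L^{154}\rfloor$ and $|\eta_t|\le1$, so that $Ls\le T/L^{153}$. Each coordinate with $\lambda_js>1/2$ contributes at most $1/T$ to $B(Ls)$ and at least $1/4$ to $N(s)$. Hence
$$\omega\le B(Ls)+\frac{N(Ls)}T\le\frac12\sum_{\lambda_js\le1/2}\theta_j+\frac{(4+L^2)N(s)}T\lesssim\mathbb ER(w_{T'}).\qquad∎$$

## B Lower Bounds

### B.1 The two problems

Put
$$d=\lceil T^{1-a}\rceil,\quad n'=\Big\lfloor\frac T{2L^p}\Big\rfloor,\quad\bar\lambda=\frac1{4d},\quad\lambda_0=\frac{2L}{n'},\quad\lambda_i=\lambda_0+\frac{i^2}{2M^2d}\quad(1\le i\le M).$$
Each $\lambda_i$ is at most $1/d$. The input is $x=(x',x'')$, with independent parts $x'\sim\mathcal N(0,\bar\lambda I_d)$ and $x''\sim\mathcal N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_M)$. The label is $\sum_i\sqrt{\theta_i/\lambda_i}\,x_i''$ plus independent $\mathcal N(0,\sigma^2)$ noise. Define
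$$\Phi(s)=\sigma^2+\sum_i\theta_ie^{-\lambda_is}.$$
We take $\theta_0=0$ in $\mathsf A$ and $\theta_0=T^{-b}$ in $\mathsf B$. The remaining parameters will satisfy $\sigma^2\ge1/2$, $\Phi(0)\le1$ and
$$\sup_{|s|\le d}|\Phi_{\mathsf A}(s)-\Phi_{\mathsf B}(s)|\le T^{-1/2}/L.\tag{12}$$

**Case (1): $b>1/2$.** Delete coordinates $1,\dots,M$ of $x''$, and take $\sigma^2=1/2$ in both problems. The difference in (12) is at most $eT^{-b}$.

**Case (2): $b\le1/2<a+b$.** Delete the same coordinates, and take $\sigma^2=1-\theta_0$. The difference is at most $2T^{-b}\lambda_0d\lesssim T^{-a-b}$.

**Case (3): $a+b\le1/2$.** For $i\ge1$, put $\chi_i=T^{-b}\pi_i\lambda_0/\lambda_i$. Take $\theta_i=\max(\chi_i,0)$ in $\mathsf A$ and $\theta_i=\max(-\chi_i,0)$ in $\mathsf B$. In both, take $\sigma^2=1-\sum_i\theta_i$. Then
$$\sum_i|\chi_i|\le7T^{-b}M^2\lambda_0d\lesssim T^{-a-b}.$$
For $|s|\le d$, apply Lemma C.1 to
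$$g(z)=\int_0^s\exp\Big(-\Big(\lambda_0+\frac z{2M^2d}\Big)u\Big)\,du.$$
On $[0,M^2]$ we have $|g^{(M)}|\le ed(2M^2)^{-M}$. Therefore
$$|\Phi_{\mathsf A}(s)-\Phi_{\mathsf B}(s)|=T^{-b}\lambda_0\Big|g(0)-\sum_i\pi_ig(i^2)\Big|\le e(2M)^{-M}\le1/T.$$

In each case (12) and Assumption 2.1 hold, and the floors $\sigma^2/2$ are as claimed. The zero schedule gives the claims about $\mathrm{OPT}_{\mathsf A}$.

To bound $\mathrm{OPT}_{\mathsf B}$, consider a coordinate with eigenvalue $\lambda$, and let $m_t$ be $\lambda$ times its mean squared error. For a deterministic schedule in $[0,1/2]$, the Gaussian fourth-moment formula gives
$$m_{t+1}=(1-2\eta_t\lambda+2\eta_t^2\lambda^2)m_t+\eta_t^2\lambda^2\mathbb Er_t^2\le(1-\eta_t\lambda)m_t+\eta_t^2\lambda^2\mathbb Er_t^2.$$
By induction, $\mathbb Er_t^2\le2$ and $m_t\le m_0\exp(-\lambda\sum_{i<t}\eta_i)+\lambda$.

Take $n'$ steps of size $1/2$, followed by $n'$ steps of size $\eta=L/(\bar\lambda n')\lesssim T^{-a}$. The coordinates of $x'$ then contribute at most $1/T+\eta$ to the risk. Those of $x''$ contribute at most $1/T+\operatorname{tr}\Lambda$. This is $\lesssim T^{-a}$ in all three cases, since $a<1/2$ in Case (3). So $\mathrm{OPT}_{\mathsf B}\lesssim T^{-a}$.

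### B.2 Long training leaves noise behind

Fix a rule, and count its seed as part of the past. Put $\psi_t=\eta_tr_t$ and $Q=d^2/(TL^6)$.

**Lemma B.1.** *With probability $1-o(1)$, if $\sum_t\psi_t^2>Q$, then $R(w_T)\ge T^{-a}/L^7$.*

*Proof.* Write $w=(w',w'')$, and put
$$z_t=\sqrt{\bar\lambda}\,w_t',\qquad X_t=\|z_t\|^2,\qquad h_t=x_t'/\sqrt{\bar\lambda},\qquad u_t=\bar\lambda\psi_t.$$
Then $z_{t+1}=z_t-u_th_t$ and $X_t\le2R(w_t)$. Given the past, $r_t$ is centered Gaussian with some variance $\Sigma_t\ge1/2$. Gaussian regression gives
$$\langle z_t,h_t\rangle=X_tr_t/\Sigma_t+\zeta_t,$$
where $\zeta_t$ is centered Gaussian with variance at most $X_t$. It is conditionally independent of $r_t$, and hence of $u_t$. Thus
$$X_{t+1}-X_t=u_t^2\|h_t\|^2-2u_tX_tr_t/\Sigma_t-2u_t\zeta_t.\tag{13}$$

Let $X_*=d\bar\lambda^2Q/8=d/(128TL^6)$ and $\vartheta=d/(4X_*)$. With probability $1-o(1)$, all of the following hold.

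1. For every $t$, $\|h_t\|^2\ge d/2$ and $\langle z_t,h_t\rangle^2\le X_td/4$. Minimizing over $u_t$ then shows $X_{t+1}\ge X_t/2$.
2. $\sum_tr_t^2/\Sigma_t^2\le4T$, since $\sum_tr_t^2/\Sigma_t$ is chi-square with $T$ degrees of freedom.
3. For every $t_0$, $\ 2\sum_{t\ge t_0}u_t\zeta_t\le\vartheta\sum_{t\ge t_0}u_t^2X_t+4L/\vartheta$.

For the third, apply Markov's inequality to the supermartingale $\exp\sum(\vartheta u_t\zeta_t-\vartheta^2u_t^2X_t/2)$, and take a union bound over $t_0$.

Suppose $X_t\le X_*$ for $t_0\le t<T$, and put $U=\sum_{t\ge t_0}u_t^2$. Summing (13) gives
$$X_T-X_{t_0}\ge\frac d4U-4X_*\sqrt{TU}-\frac{16LX_*}d\ge\frac d8U-\frac{32TX_*^2}d-\frac{16LX_*}d=\frac d8U-o(X_*).$$

If $X_t\le X_*$ for all $t<T$, take $t_0=0$. Then $dU/8>X_*$. Otherwise let $t_0-1$ be the last time before $T$ with $X_t>X_*$. Then $X_{t_0}\ge X_*/2$. In both cases $X_T\ge X_*/3$, which proves the lemma. ∎

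### B.3 Short training cannot tell the problems apart

Let $\tilde r_t=r_t-\langle w_t',x_t'\rangle$. Define the *halted run* by setting all steps to zero, starting with the first $t$ at which $\sum_{i\le t}\psi_i^2$ would exceed $Q$ or $|\tilde r_t|>L$. Let $\mathcal E$ be the event that no halt occurs. On $\mathcal E$, the halted and actual runs agree.

**Lemma B.2.** *We have $|\mathbb P_{\mathsf A}(\mathcal E)-\mathbb P_{\mathsf B}(\mathcal E)|=o(1)$. In each problem, a halt caused by $|\tilde r_t|>L$ has probability $o(1)$. Finally, $\mathbb P_{\mathsf B}(\mathcal E,\ R(w_T)<T^{-b}/9)=o(1)$.*

*Proof.* Consider the halted run in either problem. Put $A_t=\Lambda^{1/2}(w_t-w^*)''$ and $S_t=\sigma^2+\|A_t\|^2$. Given the past, $\tilde r_t\sim\mathcal N(0,S_t)$ is independent of $x_t'$, and
$$\Lambda^{-1/2}x_t''=A_t\tilde r_t/S_t+g_t.$$
Here $g_t$ is centered Gaussian with covariance at most $I$, conditionally independent of $(x_t',\tilde r_t)$. With $\mu_t=\psi_t\tilde r_t/S_t$,
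$$A_{t+1}=(I-\mu_t\Lambda)A_t-\psi_t\Lambda g_t.$$
Halting ensures that
$$\sum_t|\psi_t\tilde r_t|\le L\sqrt{TQ}=d/L^2,\qquad\sum_t\mu_t^2\le4L^2Q.\tag{14}$$

Let $s_t=2\sum_{i<t}\mu_i$ and $\Pi_t=\prod_{i<t}(I-\mu_i\Lambda)$. By (14), $|s_t|\le4d/L^2$. The diagonal entries of $\Pi_t$ equal $\exp(-\lambda_is_t/2+O(1/T))$ and lie in $[1/2,2]$. Moreover,
$$A_t=\Pi_t(A_0-Z_t),\qquad Z_t=\sum_{i<t}\psi_i\Pi_{i+1}^{-1}\Lambda g_i.\tag{15}$$
The process $Z_t$ is a martingale. By Doob's inequality, $Z=\max_t\|Z_t\|$ satisfies
$$\mathbb EZ^2\le16Q\operatorname{tr}\Lambda^2\le C/(TL^5).\tag{16}$$

So $Z\le T^{-1/2}$ with probability $1-o(1)$. On that event every $S_t\le17$, and Gaussian tails prove the second claim. In problem $\mathsf B$, coordinate $0$ of (15) then gives
$$R(w_T)\ge\tfrac18(T^{-b/2}-Z)^2\ge T^{-b}/9,$$
which proves the third claim.

For the first claim, call the seed together with $(x_t',\tilde r_t)_{t<T}$ the *transcript*. It determines every $w_t'$, $r_t$ and $\psi_t$, as well as $\mathcal E$, in the same way in both problems. It also determines the sequence
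$$\hat s_0=0,\qquad\hat S_t=\Phi_{\mathsf A}(\hat s_t),\qquad\hat s_{t+1}=\hat s_t+2\psi_t\tilde r_t/\hat S_t.$$
Let $W=\max_t|S_t-\hat S_t|$. Both variances are at least $1/2$. So (14) gives $|\hat s_t|\le d$ and $|s_t-\hat s_t|\le8Wd/L^2$.

On $[-d,d]$ we have $|\Phi_{\mathsf A}'|\le e/d$. By (15), $|S_t-\Phi(s_t)|\le C(Z+Z^2+1/T)$. Together with (12), these bounds give
$$W\le C(Z+Z^2+T^{-1/2}/L)+8eW/L^2,$$
and the last term can be absorbed on the left.

Let $\mathbb P_0$ be the law of transcripts in which the seed and the $x_t'$ have their usual laws, and $\tilde r_t$ is drawn from $\mathcal N(0,\hat S_t)$. For variances $S,\hat S\ge1/2$,
$$\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,\hat S)\big)\le\frac{(S-\hat S)^2}{2S\hat S}\le\min\{2|S-\hat S|^2,\ |S-\hat S|\}.$$
By the chain rule, convexity of relative entropy and (16), the transcript law in either problem satisfies
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le T\,\mathbb E\min(2W^2,W)\le CT\,\mathbb EZ^2+C/L^2=o(1).$$
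Pinsker's inequality completes the proof. ∎

### B.4 Proof of Theorem 4.1 and Corollary 4.1

By Lemmas B.1 and B.2, the first probability in (3) is at least $1-\mathbb P_{\mathsf A}(\mathcal E)-o(1)$. The second is at least $\mathbb P_{\mathsf B}(\mathcal E)-o(1)$. Their sum is at least $1-o(1)$, which proves the theorem.

For the corollary, append $N_0\ge T^3$ coordinates to each input. One of them, chosen uniformly, equals $\pm\sqrt{(1/2-\|x\|^2)_+}$ with a random sign. The others are zero. Assumption 2.1 still holds, the covariance is block diagonal, and the floor is unchanged.

The original covariance has trace at most $1/3$ and norm at most $1/d$. So with probability $1-o(1)$, all $T$ padded inputs have squared norm $1/2$ and no new coordinate is used twice. On this event the rule sees constant norms and the same losses as before, and its risk is no smaller. Hence (3) still holds.

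For fixed $T$ and a fixed schedule, the moments of the iterates are bounded uniformly in $N_0$. As $N_0\to\infty$, the new eigenvalues and the probability of a repeated coordinate tend to zero. The expected risk of the schedule therefore tends to its original value. Taking $N_0$ large preserves the bounds on $\mathrm{OPT}$. ∎

## C Technical Lemmas

**Lemma C.1 (Extrapolation from Square Nodes).** *The weights satisfy $\sum_i\pi_i=1$ and $|\pi_i|\le2$. For smooth $g$,*
$$\Big|g(0)-\sum_{i=1}^M\pi_ig(i^2)\Big|\le M!\sup_{[0,M^2]}|g^{(M)}|.$$
*In particular, $|z^J-\sum_i\pi_iz^{J-i^2}|\le1/T$ for $0<z\le1$.*

*Proof.* The $\pi_i$ are the Lagrange weights at $0$ for the nodes $1,4,\dots,M^2$, as in Richardson extrapolation. So they sum to one, and the interpolation remainder gives the displayed bound. Direct calculation gives
$$|\pi_i|=\frac{2(M!)^2}{(M-i)!\,(M+i)!}\le2.$$
For the last claim, write $z=e^{-h}$ and take $g(u)=e^{-h(J-u)}$. On $[0,M^2]$ we have $|g^{(M)}|\le h^Me^{-hM^2}\le(eM)^{-M}$. The error is therefore at most $e^{-M}\le1/T$. ∎

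**Lemma C.2.** *If $z_l\in[0,1/2]$ for all $l$, then*
$$0\le e^{-\sum_lz_l}-\prod_l(1-z_l)\le e^{-\sum_lz_l}\sum_lz_l^2.$$

*Proof.* Use $e^{-z-z^2}\le1-z\le e^{-z}$ on $[0,1/2]$. ∎

**Lemma C.3 (Freedman [21]).** *Let $X_i$ be martingale differences with $|X_i|\le h$, whose conditional variances sum to at most $v$ almost surely. Then for $u>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+2hu/3}\Big).$$
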